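# Pricing the I.I.D. Assumption

Claude

*Autonomous unpublished manuscript*

### With $M$ outcomes, the worst gap between the adversarial and i.i.d. $\sqrt T$-regret constants is $M^{5/8+o(1)}$

**Abstract.** In the semi-adversarial model of Bilodeau, Negrea and Roy, an adversary picks the law of the experts' losses from a convex set, anew in each round. We ask how much more regret it can force than an adversary that samples i.i.d. from one law in the same set. We consider finitely many experts, a proper player who knows the set, and the coefficient of $\sqrt T$ in the minimax regret as $T\to\infty$.

Suppose the set is closed and consists of mixtures of $M$ fixed distributions, as happens when there are $M$ outcomes. Then the adversarial coefficient is at most $O(M^{5/8}\log M)$ times the i.i.d. coefficient, whatever the number of experts. Some unconstrained games with $M$ outcomes have ratio $\Omega(M^{5/8})$. If the same experts are optimal under every law in the set, the sharp exponent is $1/8$. If in addition every mixture is allowed, the ratio is $O(\log^2M)$. For arbitrary closed convex sets of dimension $k$ we prove the upper bound $O(k^{2/3}\log^{4/3}k)$.

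## 1 Background

**A simple example.** Each morning a grid operator adopts one of many dispatch plans, and the day then turns out to be one of $M$ types. The operator stress-tests this procedure against i.i.d. days, trying every plausible distribution of types. Real days depend on one another. By what factor can the worst of these tests understate the attainable regret?

Bilodeau, Negrea and Roy [BNR23] model such dependence by letting the conditional law of the data move within a convex set. They determine the minimax regret over all sets with a given number of effective experts and a given gap. Their rates do not say what dependence costs within one particular set, and that is the question we study.

Classical examples suggest that the cost is small. For unrestricted losses, i.i.d. coin flips already force the minimax rate [CL06]. For binary classification on $M$ points, Sauer's lemma bounds the ratio by $O(\sqrt{\log M})$, and thresholds attain this order [Lit88, BPS09]. For general games with $M$ outcomes in the $\sqrt T$ regime, we know of no larger published gap, and of no published upper bound depending on $M$ alone.

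**Contributions.** We determine the worst ratio of the two $\sqrt T$ coefficients up to one logarithm. It is $M^{5/8}$. The upper bound holds for every closed convex constraint, so a Gaussian width computed from single laws determines the adversarial coefficient up to a factor free of the number of experts. The lower bound shows that i.i.d. constructions, the standard tool for regret lower bounds, can miss the truth by a polynomial factor even in a finite unconstrained game.

**Organization.** Sections 2 and 3 give the setting and results. Section 4 treats i.i.d. data, Section 5 proves the lower bounds, and Sections 6 and 7 prove the upper bounds. Section 8 discusses earlier work and the origins of our tools.

## 2 Setting and characterizing quantities

There are $N<\infty$ experts. A *constraint* $\mathcal D$ is a nonempty convex set of laws on $[0,1]^N$. Throughout, constraints are closed in total variation and have finite affine dimension, so they are compact.

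In round $t$, given the past, the player chooses a probability vector $\hat w(t)$ and the environment chooses $\mu_t\in\mathcal D$. The loss vector $\ell(t)\sim\mu_t$ is then revealed. The regret is
$$\sum_{t\le T}\langle \hat w(t),\ell(t)\rangle-\min_i\sum_{t\le T}\ell_i(t).$$
Let $R_T(\mathcal D)$ be the minimax expected regret. Let $R_T^{\rm iid}(\mathcal D)$ be the same quantity when the environment uses one unknown $\mu\in\mathcal D$ in all rounds. Write $\overline\kappa(\mathcal D)$ and $\underline\kappa(\mathcal D)$ for the upper and lower limits of $R_T(\mathcal D)/\sqrt T$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

**Regimes.** A constraint has *$M$ regimes* if it is contained in the convex hull of $M$ laws. It is *full* if it equals that hull. A *game with $M$ outcomes* is a full constraint whose regimes are point masses.

**Tie width.** Write $\mu\ell_i$ for the mean loss of expert $i$ under $\mu$, and set
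$$\Delta_i(\mu)=\mu\ell_i-\min_j\mu\ell_j,\qquad \mathcal I(\mu)=\{i:\Delta_i(\mu)=0\}.$$
The effective experts of [BNR23] are $\bigcup_\mu\mathcal I(\mu)$. Let $G^\mu$ be a centred Gaussian vector with the covariance of $\mu$. The *tie width* is
$$\tau(\mathcal D)=\sup_{\mu\in\mathcal D}\ \mathbb E\max_{i\in\mathcal I(\mu)}G^\mu_i .$$

**Fairness.** A constraint is *fair* if $\mathcal I(\mu)$ is the same for all $\mu\in\mathcal D$. An example is classification with coin-flip labels and a convex constraint on the law of the covariates.

## 3 Main results

The tie width gives the i.i.d. coefficient up to a constant.

**Proposition 1.** For every constraint,
$$\tau(\mathcal D)\le\liminf_T\frac{R_T^{\rm iid}(\mathcal D)}{\sqrt T}\le\limsup_T\frac{R_T^{\rm iid}(\mathcal D)}{\sqrt T}\le5\,\tau(\mathcal D).$$

**Motivating intuition.** An adaptive environment has two advantages. While a set of experts stays tied, it can direct noise at the current leaders, which is worth a factor $M^{1/8}$. It can also break a tie permanently and start again among the survivors. Each restart uses up a dimension, so there can be about $M$ restarts, worth a further factor $\sqrt M$.

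**Theorem 1.**

(a) Every constraint with $M$ regimes satisfies $\overline\kappa(\mathcal D)\lesssim M^{5/8}\log(eM)\,\tau(\mathcal D)$.

(b) For every $M\ge5$, some game with at most $M$ outcomes satisfies $\underline\kappa(\mathcal D)\gtrsim M^{5/8}\tau(\mathcal D)>0$.

**Theorem 2.**

(a) Every fair constraint with $M$ regimes satisfies $\overline\kappa(\mathcal D)\lesssim M^{1/8}\log(eM)\,\tau(\mathcal D)$. If it is also full, then $\overline\kappa(\mathcal D)\lesssim\log^2(eM)\,\tau(\mathcal D)$.

(b) For every $M\ge2$, some fair constraint on at most $M$ outcomes satisfies $\underline\kappa(\mathcal D)\gtrsim M^{1/8}\tau(\mathcal D)>0$.

**Theorem 3.** Every constraint of affine dimension $k\ge1$ satisfies $\overline\kappa(\mathcal D)\lesssim k^{2/3}\log^{4/3}(ek)\,\tau(\mathcal D)$. For fair constraints, $k^{2/3}$ can be replaced by $k^{1/6}$.

These statements fix the problem and let $T\to\infty$. The games in Theorem 1(b) have very many experts and widely separated loss scales, and we do not bound the horizon at which the gap appears.

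## 4 Performance under i.i.d. data

*Proof of Proposition 1.* Under $\mu$, let $\Xi(t)=\sum_{u\le t}(\mu\ell-\ell(u))$. Every player has expected loss at least $T\min_j\mu\ell_j$. Its expected regret is therefore at least $\mathbb E\max_{i\in\mathcal I(\mu)}\Xi_i(T)$, and the central limit theorem gives the lower bound.

For $a>0$ put $J_t(\mu,a)=\mathbb E\max_i\{a\Xi_i(t)-t\Delta_i(\mu)\}$. We claim that
$$\limsup_t\sup_\mu J_t(\mu,a)/\sqrt t\le a\tau(\mathcal D).$$
By compactness it suffices to consider laws converging to some $\mu$ along a subsequence of times. Experts outside $\mathcal I(\mu)$ eventually have gap at least some $\delta>0$. The maximum in $J_t$ is then at most
$$a\max_{i\in\mathcal I(\mu)}\Xi_i(t)+(2a\|\Xi(t)\|_\infty-t\delta)_+.$$
The second term has bounded mean. The central limit theorem for triangular arrays, with uniform integrability, handles the first and proves the claim.

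Now follow the leader. If $\hat\imath$ leads after $t$ rounds and $i^*\in\mathcal I(\mu)$, then $t\Delta_{\hat\imath}\le\Xi_{\hat\imath}(t)-\Xi_{i^*}(t)$. Hence
$$t\Delta_{\hat\imath}\le2\Xi_{\hat\imath}(t)-t\Delta_{\hat\imath}-2\Xi_{i^*}(t),$$
so $\mathbb E\Delta_{\hat\imath}\le J_t(\mu,2)/t$. The expected regret is at most
$$1+\sum_{t<T}J_t(\mu,2)/t+J_T(\mu,1)\le(5\tau(\mathcal D)+o(1))\sqrt T,$$
uniformly in $\mu$. ∎

## 5 Minimax lower bounds

In this section an expert is a vector $f\in\mathbb R^Z$ of *rewards*, indexed by a finite outcome set $Z$. A common decreasing affine map turns finitely many such vectors into losses in $[0,1]$. It multiplies $\underline\kappa$ and $\tau$ by the same factor.

For compact $F\subset\mathbb R^Z$, let $h_F(y)=\max_{f\in F}\langle f,y\rangle$ and let $F(y)$ be the set of maximizers. With independent standard Gaussians $g_z$, define
$$W(F,\mu)=\mathbb E\max_{f\in F}\sum_z\sqrt{\mu(z)}\,f(z)g_z .$$
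Members of $F(\mu)$ have equal means under $\mu$, so the tie width of a finite class $F$ is $\sup_\mu W(F(\mu),\mu)$. The functional $W(\cdot,\mu)$ is monotone and additive under Minkowski sums. It vanishes on singletons and is at most $1$ on the Euclidean unit ball $B_2$.

### 5.1 Directing noise at the leaders

Fix $n\ge1$. A *node* is a binary string $v$ of length $|v|<n$. Assign each node a word $\omega_v\in[n]^{n^2}$ so that any two words agree in at most $5n$ positions. Independent uniform words have this property with positive probability. Indeed, there are fewer than $4^n$ pairs, and by Chernoff's bound each fails with probability at most $(e^4/5^5)^n<4^{-n}$.

Let $Z_0=\{0,\dots,n-1\}\times[n^2]\times[n]$, which has $n^4$ elements, and define
$$\Gamma_v=\{(|v|,i,\omega_v(i)):i\in[n^2]\}\subset Z_0.$$
The outcomes are pairs $(z,\sigma)\in Z_0\times\{\pm1\}$. For $a\in\{0,1\}^n$ put
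$$E_a=\{(a_1,\dots,a_{i-1}):a_i=1\},\qquad f_a(z,\sigma)=\sigma\,\mathbf 1\Big\{z\in\bigcup_{v\in E_a}\Gamma_v\Big\}.$$
Let $\mu_v$ be uniform on $\Gamma_v\times\{\pm1\}$, and let $\mathcal D_0$ be the convex hull of the $\mu_v$. Every $f_a$ has mean zero throughout $\mathcal D_0$, so this constraint is fair.

**Lemma 1.** There is a universal $C_0$ with $W(\{f_a\}_a,\mu)\le C_0$ for all $\mu\in\mathcal D_0$.

*Proof.* Write $\mu=\sum_v\lambda_v\mu_v$. The mass that $\mu$ gives to $\Gamma_v\times\{\pm1\}$ is at most $\lambda_v+\frac5n\sum_{|u|=|v|}\lambda_u$. The set $E_a\triangle E_b$ has at most two nodes of each length, so
$$\mu(f_a-f_b)^2\le\lambda(E_a\triangle E_b)+10/n .$$
By the Sudakov–Fernique inequality, with independent standard Gaussians $g_v,g'_a$,
$$W(\{f_a\}_a,\mu)\le\mathbb E\max_a\sum_{v\in E_a}\sqrt{\lambda_v}\,g_v+\sqrt{5/n}\ \mathbb E\max_ag'_a .$$
The last term is at most $\sqrt{10\log2}$. If two nodes lie in a common $E_a$, then every $E_b$ containing the longer one contains the shorter one. Thus $\{E_a\}$ has VC dimension at most one, and Dudley's entropy bound makes the first term $O(1)$. ∎

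*Proof of Theorem 2(b).* The environment plays $n$ stages of $\lfloor T/n\rfloor$ rounds. In stage $i$ it samples from $\mu_v$ with $v=(a_1,\dots,a_{i-1})$. It then sets $a_i=1$ if the sum $\sigma_i$ of that stage's signs is positive, and $a_i=0$ otherwise. Call this the *descent*.

Expert $f_a$ earns $\sum_i(\sigma_i)_+$ in these stages, while every player earns zero in expectation. The central limit theorem gives $\underline\kappa\ge\sqrt{n/2\pi}$. Lemma 1 gives $\tau\le C_0$, and there are $2n^4$ outcomes. Positivity of $\tau$ follows from Theorem 2(a). ∎

### 5.2 Restarting

The next lemma removes all ties outside a chosen convex set.

**Lemma 2.** Let $F\subset\mathbb R^Z$ be a polytope, $\mathcal E$ a nonempty compact convex set of laws on $Z$, and $\eta>0$. Let $\mathcal E'$ be a finite set of laws at which $F(\mu)$ is a singleton. There is a compact convex $F'$ with $F\subset F'\subset F+\eta B_2$ such that:

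- $h_{F'}=h_F$ on $\mathcal E\cup\mathcal E'$;
- $F'(\mu)$ is a singleton for every law $\mu\notin\mathcal E$.

*Proof.* Let $\delta(y)$ be the Euclidean distance from $y$ to the cone generated by $\mathcal E$. This function is sublinear, is at most $\|y\|_2$, and is differentiable off the cone. Let $U$ be a centred random vector with a smooth density supported in $B_2$.

The function $\Psi(y,s)=\mathbb Eh_F(y+sU)$ is jointly sublinear, nondecreasing in $s\ge0$, and smooth for $s>0$. So for $\beta>0$, the function $\Psi(y,\beta\delta(y))$ is sublinear, and it is the support function of a compact convex set $F'$. It equals $h_F$ on the cone. It is differentiable elsewhere, so maximizers there are unique.

Moreover, $h_F(y)\le h_{F'}(y)\le h_F(y)+\beta\,\mathrm{Lip}(h_F)\|y\|_2$. Finally, $h_F$ is linear near each point of $\mathcal E'$, so the two functions agree there once $\beta$ is small. ∎

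*Proof of Theorem 1(b).* Let $L=n^4$. To the signed outcomes of Section 5.1, add one idle outcome and, for each $j\in[L]$, a pair of outcomes called *lock $j$*. This makes $4n^4+1$ outcomes.

**The experts.** Put $\rho_j=4^{j-L}/2$. Choose distinct unit vectors $\phi_a$, $a\in\{0,1\}^n$, in the positive quadrant of $\mathbb R^2$. Let $f_{j,a}$ equal $\rho_j^{-1/2}f_a$ on the signed outcomes, $\phi_a$ on lock $j$, and zero elsewhere. Let $F_j=\mathrm{conv}\{f_{j,a}\}_a$.

Let $\mathcal E_j$ consist of the laws that give no mass to lock $j$ and whose restriction to the signed outcomes is $\rho\mu'$, for some $\rho\in[0,\rho_j]$ and $\mu'\in\mathcal D_0$. This set is compact and convex, and every $f_{j,a}$ has mean zero on it.

**The environment.** It plays $L$ epochs, each with $n$ stages of $\lfloor T/(nL)\rfloor$ rounds. Leftover rounds are idle. Epoch $j$ runs a fresh descent and produces a string $a^j$. At node $v$ of that descent, the law is:

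- $\rho_j\mu_v$ on the signed outcomes;
- $\phi_{a^i}/(4L)$ on lock $i$, for each $i<j$;
- the remaining mass on the idle outcome.

Only finitely many laws can occur, and they do not depend on $T$. A law used in epoch $j$ lies in $\mathcal E_i$ for $i\ge j$. For $i<j$, its unique maximizer in $F_i$ is $f_{i,a^i}$.

Apply Lemma 2 to $F_i$ and $\mathcal E_i$, with $\eta=1/L$ and with $\mathcal E'$ the laws that can occur after epoch $i$. Call the result $F_i'$, and let $F=\sum_iF_i'$.

**The tie width is bounded.** For any law $\mu$ we have $F(\mu)=\sum_jF_j'(\mu)$. Only indices with $\mu\in\mathcal E_j$ contribute to its width. If there are any, let $j_0$ be the least. The signed part of $\mu$ has mass at most $\rho_{j_0}$, so Lemma 1 gives
$$W(F(\mu),\mu)\le\sum_{j\ge j_0}\big(2^{j_0-j}C_0+1/L\big)\le2C_0+1 .$$

To obtain finitely many experts, let $P_m$ be a finite $1/m$-net of $F$ containing all sums $\sum_jf_{j,a^j}$. Suppose $\mu^m\to\mu$ along a subsequence. Every limit point of elements of $P_m(\mu^m)$ lies in $F(\mu)$, so $P_m(\mu^m)\subset F(\mu)+o(1)B_2$. By compactness of the simplex, the tie width of $P_m$ is at most $2C_0+2$ for large $m$. Take such a $P_m$ as the class of experts.

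**The regret is large.** Let $z_t$ be the outcome of round $t$. The expert $f^*=\sum_jf_{j,a^j}$ attains $h_F(\mu_t)$ in every round. The expected regret of any player is therefore at least
$$\sum_{j\le L}\mathbb E\sum_{t\le T}\big(f_{j,a^j}(z_t)-\langle f_{j,a^j},\mu_t\rangle\big).$$
Fix $j$. Rounds after epoch $j$ contribute zero, since $a^j$ is already determined. Rounds before epoch $j$ contribute zero, since $a^j$ is independent of them.

In epoch $j$, each stage's sign sum has variance $\rho_j\lfloor T/(nL)\rfloor$, and its positive part is multiplied by $\rho_j^{-1/2}$. That epoch contributes $(1+o(1))\,n\sqrt{T/(2\pi nL)}$. Summing over $j$,
$$\underline\kappa\ge\sqrt{nL/2\pi}=n^{5/2}/\sqrt{2\pi}.$$
Take the largest $n$ with $4n^4+1\le M$. Positivity of $\tau$ follows from Theorem 1(a). ∎

## 6 A Gaussian comparison theorem

Fix a finite $P\subset\mathbb R^d$. Put $h(x)=\max_{p\in P}\langle p,x\rangle$ and $w(S)=\mathbb Eh(G)$ for $G\sim N(0,S)$. Then $w(aS)=\sqrt a\,w(S)$, and $w$ is monotone in the semidefinite order.

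A *Gaussian martingale with covariances* $(V_t)_{t\le n}$ is a sum $X=\sum_tX_t$ in which $V_t$ is bounded and predictable, and $X_t\sim N(0,V_t)$ given the past. Suppose $V_t=V_t'+V_t''$ with predictable positive semidefinite terms. After enlarging the probability space, $X$ splits into Gaussian martingales $X'$ and $X''$ with these covariances, and $h(X)\le h(X')+h(X'')$.

**Theorem 4.** Let $\Sigma$ be a compact convex set of positive semidefinite matrices with $w\le\tau$ on $\Sigma$. Let $X$ be an $n$-step Gaussian martingale with $nV_t\in\Sigma$. Then $\mathbb Eh(X)\lesssim\gamma\tau$ in each of the following cases.

(a) $\Sigma$ is the convex hull of $M$ matrices, and $\gamma=\log^2(eM)$.

(b) $\Sigma$ is contained in the convex hull of $M$ positive semidefinite matrices, and $\gamma=M^{1/8}\log(eM)$.

(c) $\Sigma$ spans a space of dimension $k\ge1$, and $\gamma=k^{1/6}\log^{4/3}(ek)$.

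Three ideas give (b).

1. After rescaling, every admissible mixture is a bounded part plus a sparse part.
2. The bounded part can be drawn from a small reserve of noise that is refilled only occasionally.
3. Mixtures of $s$ regimes increase the relevant metric entropy by a factor of only about $\sqrt s$.

We use symmetrization, Gaussian concentration, and the following standard facts [LT91]. In the seminorm $(p^\top Sp)^{1/2}$, the set $P$ has diameter at most $\sqrt{2\pi}\,w(S)$. By Sudakov's inequality, it contains an $\varepsilon$-net of log-cardinality $\lesssim w(S)^2/\varepsilon^2$. We may assume $\tau>0$.

### 6.1 A reserve of noise

**Lemma 3.** Let $X$ be a Gaussian martingale with covariances $(V_t)$. Let $(U_t)$ be bounded, predictable and positive semidefinite, with $\sum_{u\le t}U_u\succeq\sum_{u\le t}V_u$ for all $t$. Then $\mathbb Eh(X)\le\mathbb Eh(Y)$ for a Gaussian martingale $Y$ whose covariance sequence has the law of $(U_t)$.

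*Proof.* Put $Q_t=\sum_{u\le t}(U_u-V_u)$. We generate a copy of the sequence $(U_t,V_t,X_t)$, which we call the visible history. Alongside it we keep a hidden vector $H_t$ whose law given the visible history is $N(0,Q_t)$. Start with $H_0=0$.

At step $t$, draw $(U_t,V_t)$ from its conditional law given the visible history. Draw a fresh $Y_t\sim N(0,U_t)$. Given the visible history and $(U_t,V_t)$, the sum $H_{t-1}+Y_t$ has law $N(0,V_t+Q_t)$. Split it as $X_t+H_t$, using the conditional law of independent $N(0,V_t)$ and $N(0,Q_t)$ vectors given their sum. This gives $X_t$ the correct law and preserves the property of $H_t$.

At the end $Y=\sum_tY_t=X+H_n$, and conditional Jensen's inequality finishes the proof. ∎

Other predictable quantities, such as mixture weights, can be carried along in the visible history.

### 6.2 Sparse mixtures

Fix positive semidefinite $S_1,\dots,S_M$. For $c\in\mathbb R_+^M$ write
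$$S(c)=\sum_zc_zS_z,\qquad\|p\|_z^2=p^\top S_zp,\qquad\|p\|_c^2=p^\top S(c)p .$$
Suppose each $\varphi_j:P\to\mathbb R$ is $1$-Lipschitz for $\|\cdot\|_{a_j}$. Comparing independent signs $\epsilon_j$ with Gaussians and applying Sudakov–Fernique gives
$$\mathbb E\max_{q\in P}\sum_j\epsilon_j\varphi_j(q)\le\sqrt{\pi/2}\;w\Big(S\Big(\sum_ja_j\Big)\Big).\tag{1}$$

In this subsection $\mathcal C\subset\mathbb R_+^M$ is compact, convex, and closed under decreasing coordinates. We assume that
$$\mathbf 1\in\mathcal C,\qquad\text{and}\qquad\sum_zc_z\le M,\quad w(S(c))\le\tau\quad\text{for all }c\in\mathcal C.\tag{2}$$
Fix a real $s\ge1$. Let $\mathcal A$ be the set of vectors in $\mathcal C$ that have at most $s$ nonzero entries, each at least $1$. Put $\|p\|_*=\max_{a\in\mathcal A}\|p\|_a$ and $\Lambda=\log(eM)$.

**Lemma 4.** For every integer $1\le b\le4M^2$, the set $P$ contains a $(104\tau/\sqrt b)$-net for $\|\cdot\|_*$ of log-cardinality $\lesssim\sqrt s\,b\,\Lambda^2$.

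*Proof.* Let $b'=3\sqrt s\,b$. Consider the vectors $c^\circ\in\mathcal C$ with at most $b'$ nonzero entries, each a power of two in $[1/(2b),M]$. For each of them take a smallest $(\tau/\sqrt{b'})$-net of $P$ for $\|\cdot\|_{c^\circ}$. Let $\mathcal Q$ be the union of these nets. By Sudakov's inequality, $\log|\mathcal Q|\lesssim b'\Lambda$.

Fix $p\in P$ and put $e(q)=(\|p-q\|_z)_z$. Let
$$\mathcal V=\{(u_z\sqrt{a_z})_z:\ a\in\mathcal A,\ u\ge0,\ \|u\|_2\le1\}.$$
The first three steps show that
$$\text{for each }v\in\mathrm{conv}\,\mathcal V\text{ there is }q\in\mathcal Q\text{ with }\langle v,e(q)\rangle\le13\tau/\sqrt b.\tag{3}$$

*Step 1: sample mixtures.* Draw i.i.d. $v_1,\dots,v_b\in\mathcal V$ with mean $v$. Let $a_j$ be the member of $\mathcal A$ underlying $v_j$. Set $\bar v=\frac1b\sum_jv_j$ and $c=\frac1b\sum_ja_j\in\mathcal C$. The map $q\mapsto\langle v_j,e(q)\rangle$ is $1$-Lipschitz for $\|\cdot\|_{a_j}$. By symmetrization and (1), some draw satisfies
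$$\max_{q\in P}\langle v-\bar v,e(q)\rangle\le\sqrt{2\pi}\,\tau/\sqrt b .$$
Fix this draw. The vector $c$ has at most $sb$ nonzero entries, all in $[1/b,M]$. By Cauchy–Schwarz, $\bar v_z=u_z\sqrt{c_z}$ for some $u\ge0$ that vanishes off the support of $c$ and has $\|u\|_2\le1$. Hence $\|u\|_1\le\sqrt{sb}$. With $d_z(q)=\sqrt{c_z}\,e_z(q)$, we have $\langle\bar v,e(q)\rangle=\langle u,d(q)\rangle$.

*Step 2: sample regimes.* Form a set $B$ by including each $z$ independently with probability $\min(1,\sqrt b\,u_z)$. Put $u'_z=\max(u_z,b^{-1/2})\mathbf 1\{z\in B\}$. Then $\mathbb Eu'=u$ and $\mathbb E|B|\le\sqrt s\,b$.

Each random coordinate of $u'$ takes the values $0$ and $b^{-1/2}$. Symmetrization and (1) therefore give
$$\mathbb E\max_{q\in P}\langle u-u',d(q)\rangle\le\sqrt{2\pi}\,w(S(c))/\sqrt b\le\sqrt{2\pi}\,\tau/\sqrt b .$$
The maximum is nonnegative because $d(p)=0$. By Markov's inequality we can fix $B$ so that $|B|\le b'$ and the maximum is at most $3\sqrt{2\pi}\,\tau/\sqrt b$. For this choice, $\|u'\|_2^2\le1+b'/b\le4\sqrt s$.

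*Step 3: use a net.* Restrict $c$ to $B$ and round its entries down to powers of two. The result is one of the vectors $c^\circ$. Choose $q\in\mathcal Q$ with $\|p-q\|_{c^\circ}\le\tau/\sqrt{b'}$. Then
$$\langle u',d(q)\rangle\le\|u'\|_2\sqrt2\,\|p-q\|_{c^\circ}\le2\tau/\sqrt b.$$
Adding the three errors proves (3), since $4\sqrt{2\pi}+2<13$.

*Step 4: take majorities regime by regime.* By (3) and the minimax theorem, there is a law on $\mathcal Q$ under which $\bar e(p):=\mathbb Ee(q)$ satisfies
$$\max_{a\in\mathcal A}\Big(\sum_za_z\bar e_z(p)^2\Big)^{1/2}=\max_{v\in\mathcal V}\langle v,\bar e(p)\rangle\le13\tau/\sqrt b .$$
Draw $m=\lceil8\log(2M)\rceil$ independent points from this law. For each $z$, a draw has $e_z(q)>4\bar e_z(p)$ with probability at most $1/4$. Hoeffding's inequality and a union bound yield an $m$-tuple in which, for every $z$, a strict majority have $e_z(q)\le4\bar e_z(p)$. Assign such a tuple to $p$.

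If $p$ and $p'$ receive the same tuple, their majorities intersect for every $z$. So $\|p-p'\|_z\le4\bar e_z(p)+4\bar e_z(p')$ for all $z$, and hence $\|p-p'\|_*\le104\tau/\sqrt b$. There are at most $|\mathcal Q|^m$ tuples. ∎

**Lemma 5.** Let $X$ be a Gaussian martingale with covariances $S(c(t))$, where $c(t)\ge0$ is predictable and $\sum_tc(t)\in\mathrm{conv}\,\mathcal A$. Then $\mathbb Eh(X)\lesssim s^{1/4}\Lambda^2\tau$.

*Proof.* For each vector $p$, the conditional variances of the increments of $\langle p,X\rangle$ sum to at most $\|p\|_*^2$. Thus $\langle p,X\rangle$ is sub-Gaussian with that variance proxy.

Let $J=\lceil\log_2M\rceil$. For $0\le j\le J$, let $\pi_j(p)$ be a nearest point to $p$ in the net of Lemma 4 with $b=4^j$. Let $\pi_{-1}(p)$ be one fixed element of $P$. The sub-Gaussian maximal inequality gives
$$\mathbb E\max_p\langle\pi_j(p)-\pi_{j-1}(p),X\rangle\lesssim2^{-j}\tau\cdot s^{1/4}2^j\Lambda .$$
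These terms sum to $O(s^{1/4}\Lambda^2\tau)$. It remains to bound $\mathbb Eh'(X)$, where $h'$ is the support function of $P'=\{p-\pi_J(p):p\in P\}$.

The coordinate vectors belong to $\mathcal A$, so $\|p'\|_z\lesssim\tau/M$ for all $p'\in P'$ and all $z$. Apply Lemma 3 to $h'$, rounding the cumulative weights $\sum_{u\le t}c(u)$ up to integers. The final integer vector lies in $2\mathcal C$, because $\mathbf 1\in\mathcal C$.

Take independent vectors $G_{z,l}\sim N(0,S_z)$. We can realize $Y$ by reading, for each $z$, the next unused vectors of the sequence $(G_{z,l})_l$. Then $Y$ is one of the vectors
$$Y_m=\sum_z\sum_{l\le m_z}G_{z,l},\qquad m\in\mathbb Z^M\cap2\mathcal C .$$
There are at most $\binom{3M}{M}\le8^M$ of them.

For fixed $m$ we have $\mathbb Eh'(Y_m)\le2\sqrt2\,\tau$, since $P'\subset P-P$. By Gaussian concentration, $h'(Y_m)$ is sub-Gaussian about its mean with variance proxy $\max_{p'}\|p'\|_m^2\lesssim\tau^2/M$. Therefore $\mathbb E\max_mh'(Y_m)\lesssim\tau$. ∎

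### 6.3 Proof of Theorem 4

**(a)** Let $S_1,\dots,S_M$ be the given matrices. Apply Lemma 5 to the matrices $S_z/M$, with $\mathcal C=\{c\ge0:\sum_zc_z\le M\}$ and $s=1$. Here $\mathrm{conv}\,\mathcal A=\mathcal C$. By scaling, we obtain a slightly stronger statement: for covariances $S(c(t))$ with predictable $c(t)\ge0$,
$$\sum_{t,z}c_z(t)\le\lambda\quad\text{implies}\quad\mathbb Eh(X)\lesssim\sqrt\lambda\,\log^2(eM)\,\tau.\tag{4}$$

**(b)** Let $\mathcal C$ be the set of mixture weights that give members of $\Sigma$, together with all smaller nonnegative vectors. Discard coordinates that vanish on all of $\mathcal C$. Rescale the $S_z$ so that the maximizer of $\sum_z\log c_z$ over $\mathcal C$ is $\mathbf 1$. First-order optimality gives $\sum_zc_z\le M$ on $\mathcal C$, so (2) holds.

Write $V_t=S(c(t))/n$ with $c(t)\in\mathcal C$, and let $K=\sqrt M\Lambda^4$. Split $c(t)=c'(t)+c''(t)$, where $c''(t)$ keeps the entries larger than $K$. Split $X=X'+X''$ accordingly.

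If $K\ge M$, then $X''=0$. Otherwise $c''(t)\in\mathcal A$ for $s=M/K$, and Lemma 5 gives
$$\mathbb Eh(X'')\lesssim(M/K)^{1/4}\Lambda^2\tau=M^{1/8}\Lambda\tau .$$

For $X'$, divide time into $r=\lceil\sqrt K\rceil$ equal stages, subdividing steps if necessary. Each stage has total covariance $S(c)/r$ for some $c\in\mathcal C$ with $c\le K\mathbf 1$. Apply Lemma 3 with the following choices:

- $U_1=(K/r)S(\mathbf 1)$;
- at the first step of each later stage, $U_t$ is the total covariance of the preceding stage;
- $U_t=0$ otherwise.

Subadditivity of $h$ gives
$$\mathbb Eh(X')\le\Big(\sqrt{K/r}+\frac{r-1}{\sqrt r}\Big)\tau\le2K^{1/4}\tau=2M^{1/8}\Lambda\tau .$$

**(c)** We use the Kiefer–Wolfowitz theorem [KW60]. A compact set spanning $\mathbb R^k$ supports a law $\pi$, on at most $k(k+1)/2$ points, whose second-moment matrix $Q$ satisfies $x^\top Q^{-1}x\le k$ throughout the set.

Apply this to $\Sigma$, viewed as a set of vectors. Call the support points $S_z$ and put $\lambda_z(S)=\langle S_z,Q^{-1}S\rangle$. Every $S\in\Sigma$ then satisfies
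$$S=\sum_z\pi_z\lambda_z(S)S_z\preceq\sum_z\pi_z|\lambda_z(S)|S_z,\qquad\sum_z\pi_z\lambda_z(S)^2\le k .$$

Divide time into $r$ equal stages. Let $u_z(t)$ be the sum of $|\lambda_z(V_{t'})|$ over the steps $t'\le t$ of the current stage. Put $c_z(t)=\pi_z\max_{t'\le t}u_z(t')$ and $c(0)=0$. By Cauchy–Schwarz, $u_z(t)^2\le(n/r)\sum_{t'\le n}\lambda_z(V_{t'})^2$. Hence
$$\sum_zc_z(n)\le\Big(\sum_z\pi_z\max_tu_z(t)^2\Big)^{1/2}\le\sqrt{k/r}.$$

The matrix $S(c(t))$ dominates the covariance used so far in the current stage. So Lemma 3 applies when $U_t$ is $S(c(t)-c(t-1))$ plus, at the first step of a stage, the total covariance of the preceding stage. Split $Y$ into these two parts and use (4) on the first:
$$\mathbb Eh(X)\lesssim\big((k/r)^{1/4}\log^2(ek)+\sqrt r\big)\tau .$$
Take $r=\lceil k^{1/3}\log^{8/3}(ek)\rceil$. ∎

## 7 Proof details for the regret upper bounds

For a nonempty set $A$ of experts, let $\mathcal D_A=\{\mu\in\mathcal D:A\subset\mathcal I(\mu)\}$. This set is compact and convex. Put $\xi(t)=\mu_t\ell-\ell(t)$. When $\mathcal D_A\neq\emptyset$, define
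$$v_n(A)=\sup\ \mathbb E\max_{i\in A}\sum_{t\le n}\xi_i(t),$$
where the supremum is over adaptive choices $\mu_t\in\mathcal D_A$. Let $H$ be the largest number of distinct nonempty sets $\mathcal D_A$ along a decreasing chain of nonempty sets $A$.

**Lemma 6.** We have $H\le\dim\mathcal D+1$, and $H=1$ if $\mathcal D$ is fair. Moreover,
$$\overline\kappa(\mathcal D)\le2\sqrt H\,\max_{A:\mathcal D_A\ne\emptyset}\ \limsup_n\frac{v_n(A)}{\sqrt n}.$$

*Proof.* Suppose $i'\in A'\subset A$. The affine function $\sum_{i\in A}(\mu\ell_i-\mu\ell_{i'})$ is nonnegative on $\mathcal D_{A'}$, and its zero set there is $\mathcal D_A$. So $\mathcal D_A$ either equals $\mathcal D_{A'}$ or has smaller dimension. This bounds $H$. In the fair case, each $\mathcal D_A$ is empty or all of $\mathcal D$.

Apply the minimax theorem in each round, backwards in time, as in [AABR09, RST11]. This gives
$$R_T(\mathcal D)=\sup\ \mathbb E\max_i\sum_{t\le T}\big(\xi_i(t)-\Delta_i(\mu_t)\big),\tag{5}$$
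with the supremum over adaptive choices $\mu_t\in\mathcal D$. Fix such choices. The error terms below are uniform over them, but may depend on $N$ and $\mathcal D$.

*Surviving experts.* Let $A_t=\{i:\sum_{u\le t}\Delta_i(\mu_u)\le T^{2/3}\}$. These sets are predictable and decreasing, and
$$\sum_{t:A_t\ne\emptyset}\max_{i\in A_t}\Delta_i(\mu_t)\le NT^{2/3}.$$
Let $\mathrm{dist}$ be total variation distance, taken to be $1$ for the empty set. By compactness, for each $\varepsilon\in(0,1)$ there is $\delta>0$ such that, for every nonempty $A$, the bound $\max_{i\in A}\Delta_i(\mu)\le\delta$ implies $\mathrm{dist}(\mu,\mathcal D_A)\le\varepsilon$. Thus
$$\sum_{t:A_t\ne\emptyset}\mathrm{dist}(\mu_t,\mathcal D_{A_t})\le\varepsilon T+NT^{2/3}/\delta .$$
Since $\varepsilon$ is arbitrary, this sum is $o(T)$.

*Passing to exact ties.* Call round $t$ active if $A_t$ and $\mathcal D_{A_t}$ are both nonempty. In an active round, let $\mu_t'$ be a nearest law in $\mathcal D_{A_t}$. Couple $\ell'(t)\sim\mu_t'$ maximally with $\ell(t)$, and put $\xi'(t)=\mu'_t\ell-\ell'(t)$. In other rounds put $\xi'(t)=0$.

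Consider the martingale $\zeta=\sum_{t:A_t\neq\emptyset}(\xi(t)-\xi'(t))$. Each coordinate of its increment has conditional variance at most $\mathrm{dist}(\mu_t,\mathcal D_{A_t})$. Hence $\mathbb E\|\zeta\|_\infty=o(\sqrt T)$.

*Cutting time.* The active rounds form an interval. Cut it whenever $\mathcal D_{A_t}$ changes, and also at multiples of $n=\lceil T/H\rceil$. This gives at most $2H$ pieces, each of length at most $n$, and membership in a piece is predictable. For each piece let $A$ be the value of $A_t$ at its start, and define
$$Y=\sum_{\text{pieces}}\ \max_{i\in A}\sum_{t\in\text{piece}}\xi_i'(t).$$
Throughout a piece, $\mu'_t\in\mathcal D_A$. By Jensen's inequality, extending a piece to $n$ rounds cannot decrease its expected maximum. So $\mathbb EY\le2H\max_Av_n(A)$.

For $i\in A_T$, the sum in (5) is at most $Y+\|\zeta\|_\infty$. For $i\notin A_T$, it is at most $Y+(\Theta-T^{2/3})_+$, where $\Theta=\|\sum_t\xi(t)\|_\infty+|Y|$. Since $\mathbb E\Theta^2=O(T)$,
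$$\mathbb E(\Theta-T^{2/3})_+\le\mathbb E\Theta^2/T^{2/3}=O(T^{1/3}).$$
Therefore $R_T(\mathcal D)\le2H\max_Av_n(A)+o(\sqrt T)$. ∎

We also need Peng's central limit theorem [Pen19, Section 2.4], in the following form. Let $\mathcal P$ be a family of centred laws on $\mathbb R^d$ with uniformly bounded third absolute moments, and let $h$ be Lipschitz. Take the supremum of $\mathbb Eh(n^{-1/2}\sum_{t\le n}x_t)$ over adapted sequences whose conditional laws lie in $\mathcal P$. This supremum converges as $n\to\infty$, and the limit depends on $\mathcal P$ only through its set of covariance matrices.

*Proof of Theorems 1(a), 2(a) and 3.* Fix $A$ with $\mathcal D_A\ne\emptyset$, and fix $i_0\in A$. Subtracting the mean-zero coordinate $\xi_{i_0}$ from every coordinate leaves $v_n(A)$ unchanged. On $\mathcal D_A$, the resulting increment is $x=(\ell_{i_0}-\ell_i)_{i\in A}$.

This vector is centred under every $\mu\in\mathcal D_A$, so its covariance $S(\mu)=\mu(xx^\top)$ is linear in $\mu$. Let $\Sigma=\{S(\mu):\mu\in\mathcal D_A\}$, and let $P$ be the standard basis of $\mathbb R^A$. Since $A\subset\mathcal I(\mu)$ on $\mathcal D_A$, we have $w\le\tau(\mathcal D)$ on $\Sigma$.

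By Peng's theorem, $\lim_nv_n(A)/\sqrt n$ is unchanged if the increments are replaced by Gaussians with covariances in $\Sigma$. Theorem 4 therefore bounds this limit by $O(\gamma\tau(\mathcal D))$. Three cases arise.

- If $\mathcal D$ has $M$ regimes, then $\Sigma$ lies in the convex hull of their $M$ second-moment matrices. Part (b) applies, and $H\le M$.
- If $\mathcal D$ is also fair and full, then $\Sigma$ equals that hull, and part (a) applies.
- If $\dim\mathcal D=k$, then $\Sigma$ spans at most $k+1$ dimensions. Part (c) applies, and $H\le k+1$.

Lemma 6, with $H=1$ for fair constraints, gives all the stated bounds. ∎

## 8 Related work

**Constrained adversaries.** Rakhlin, Sridharan and Tewari [RST11] developed the general minimax theory. The time-homogeneous convex model and effective experts come from [BNR23], whose bounds were sharpened in [NBC+21]. Those two papers adapt to an unknown constraint and compare with the worst constraint having the same summary parameters. We compare two environments inside one known constraint.

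Smoothed adversaries cost only logarithmic factors relative to distribution-free statistical rates [HRS21, BDGR22]. Our benchmark can be much smaller than such a rate, because it involves only laws in the constraint and only tied experts. Blanchard and Kpotufe [BK25] characterize when a constraint on the covariates permits sublinear regret.

**I.I.D. lower bounds.** Abernethy, Agarwal, Bartlett and Rakhlin [AABR09] express minimax regret as a gap in Jensen's inequality and derive $\sqrt T$ lower bounds from ties. The lower half of Proposition 1 is their argument. They also show that dependence can cost a factor $\log T$ for the quadratic loss, which lies outside the regime studied here.

**Tools.** Combining sampling, the minimax theorem and a majority vote follows the sample compression argument of Moran and Yehudayoff [MY16]. The factor $\sqrt s$ in Lemma 4 comes from sampling in two stages. Inequality (1) is a Gaussian form of vector contraction [Mau16]. Lemma 3 is related in spirit to random playout [RSS12] and to the coupling in [HRS21]. Rokhlin [Rok17] connected sequential Rademacher complexity with Peng's theorem. The words $\omega_v$ form a standard random code.

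## 9 Summary

For finitely many experts and a proper player who knows the constraint, we compared the adversarial and i.i.d. coefficients of $\sqrt T$.

1. With $M$ outcomes or regimes, the worst ratio is $M^{5/8}$ up to a logarithm, and unconstrained games attain this exponent.
2. For fair constraints the exponent is $1/8$. For fair and full constraints the ratio is $O(\log^2M)$.
3. For constraints of affine dimension $k$, the exponent lies between $5/8$ and $2/3$.

We have not determined the last exponent, nor the worst ratio at a fixed finite horizon.
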